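# Following the Critical Path of ℓp-Regularized Least Squares (0<p<1) Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonconvex extensions of least angle regression replace global minimization by the tracing of a continuous path of critical points between the origin and the ordinary least squares (OLS) solution. The complexity of this approach is determined. For every rational $p\in(0,1)$, it is PSPACE-complete to decide which variable vanishes first on the path of $\ell_p$-regularized least squares that leaves the OLS solution. The hard designs are nearly orthogonal, and both regularization parameters oscillate $2^{n^{\Omega(1)}}$ times before the first breakpoint. Variable selection by the MC+ estimator, and by its SCAD analogue, is also PSPACE-complete, arbitrarily close to the threshold at which the problem becomes convex. All the lower bounds survive inverse-polynomial perturbations of the data. They therefore hold for smoothed designs, on which the Lasso path has polynomial size, and for correctly specified Gaussian linear models.

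## I. Introduction

This paper concerns the cost of tracing regularization paths for the linear model
$$y=X^{\mathsf T}\beta_o+v\in\mathbb R^d,\qquad X\in\mathbb R^{n\times d}.$$
Put $G:=XX^{\mathsf T}$ and $b:=Xy$. Up to a constant, the squared loss is $\varphi(\beta):=\frac12\beta^{\mathsf T}G\beta-b^{\mathsf T}\beta$. We assume $G\succ0$ and write $\beta^*:=G^{-1}b$ for the OLS solution. With $F_p(\beta):=\frac1p\sum_i|\beta_i|^p$, the constrained and penalized problems are
$$(\mathcal P_c^p)\quad \min\ \varphi(\beta)\ \text{ s.t. } F_p(\beta)\le c,\qquad\qquad(\mathcal L_\lambda^p)\quad\min\ \varphi(\beta)+\lambda F_p(\beta).$$

For $p=1$, least angle regression (LARS) traces their common solution path [2]. For $p<1$, global minimization is strongly NP-hard [3] and the minimizers jump. Yukawa and Amari [1] proposed to follow critical points instead. They studied a *main path*, which starts at $\beta^*$, and a *greedy path*, which starts at the origin, and they left the computation of these paths open. Zhang [4] had taken the same approach to the minimax concave penalty (MCP) and to SCAD [5]. His MC+ estimator is defined as a point of the critical path from the origin, and his PLUS algorithm traces that path. The hope behind the approach is that a continuous path is cheaper to compute than a global minimum.

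The convex case supports this hope. The Lasso path can have exponentially many segments [6], but it has polynomially many after a small random perturbation of the design [7], [8]. The known NP-completeness result for tuning along it uses exponentially separated entries [8].

We show that the hope fails for nonconvex penalties, even on well-conditioned, noisy data. The closest earlier result is that of Goldberg, Papadimitriou, and Savani [9], who proved that homotopy methods for Brouwer fixed points and games are PSPACE-complete. We borrow their strategy of confining all approximate solutions and obtaining existence from topology. Their vector fields need not be gradients, however, whereas ours is the gradient of a convex quadratic plus a fixed separable penalty. For quadratic programs, Fearnley et al. [10] proved that finding *some* critical point is CLS-complete. Hardness of that kind needs very high accuracy, because gradient descent reaches inverse-polynomial accuracy in polynomial time.

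The argument has three parts. In the first part (Section II), we construct a one-parameter family of potentials whose critical path carries out a polynomial-space computation, with inverse-polynomial tolerance. Reversible simulation [11], [12] and computation by modulated potential wells [13] are classical. The additional device is a *crank*, which turns a bounded oscillation of the parameter into an unlimited rotation.

In the second part (Section III), we realize this family in $\ell_p$-regularized least squares. When $G=I$ and all OLS coefficients are equal, all coordinates reach a fold at the same $\lambda$. Small perturbations of this point reproduce the ridge path of an arbitrary cubic polynomial. It follows that the first breakpoint of the main path is PSPACE-complete to identify (Theorem 2). The bound applies to every continuous path of critical points joining the origin to $\beta^*$, however its variables are selected.

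In the third part (Section IV), we realize the same family with MCP and SCAD. The estimator passes from polynomial time to PSPACE-completeness at the convexity threshold (Theorem 3).

## II. Critical Paths That Compute

Fix a language $\mathcal A\in\mathrm{PSPACE}$ and an input $\omega$ with $|\omega|\ge2$. Put $H:=2^{|\omega|}$. Let $(j^+,j^-):=(1,2)$ if $\omega\in\mathcal A$, and $(j^+,j^-):=(2,1)$ otherwise.

A quantity is called *polynomial* if it is bounded by a polynomial in $|\omega|$. Every real number in our constructions can be computed to any inverse-polynomial accuracy in polynomial time. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $t_+:=\max(t,0)$.

### A. A Family of Potentials

**Fact 1 (Reversible computation [11], [12]).** *From $\omega$ one can construct in polynomial time Boolean circuits $S,S'$ for which there are bit strings $a^0=0,a^1,\dots,a^T$, with $T>H$, such that:*

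1. *$S(a^k)=a^{k+1}$ and $S'(a^{k+1})=a^k$ for $k<T$;*
2. *$a^k_{j^-}=0$ for all $k$, $\ a^k_{j^+}=1$ exactly when $k=T$, and $a^k_3=0$ exactly when $k=0$.*

Indeed, $\mathcal A$ is decided by a reversible machine in polynomial space. Slow it down with a counter, encode its initial configuration as zero, and attach three bits that record acceptance, rejection, and being nonzero.

**Theorem 1 (A potential whose critical path computes).** *One can construct in polynomial time a smooth function $W(x,s)$ on $\mathbb R^m\times\mathbb R$ and an inverse-polynomial $\delta\in(0,1)$ with the following properties.*

1. *$W$ is a sum of polynomially many efficiently computable smooth terms. Each depends on at most seven variables, and its derivatives of order at most nine are polynomially bounded on $[-4,4]^{m+1}$.*
2. *$W(x,s)=\frac12\|x\|^2$ for $s\le-2$.*
3. *Consider any continuous curve $(x,s)$ that starts with $s\le-2$ and satisfies $\|\nabla_xW\|\le\delta$. At every point of it:*
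   - *(a) $\|x\|_\infty<5/2$ and $|x_{j^-}|\le1/10$;*
   - *(b) if $s\ge3/2$, then $x_{j^+}\ge9/10$;*
   - *(c) if $x_{j^+}>1/5$, then $s$ has already taken the values $1/2$ and $-1/2$ alternately, $H$ times each.*

The mechanism is visible in one variable.

**Example 1 (The crank).** For an angle $t$, let
$$\Phi(t,s):=(2s^2-1)\cos t-\tfrac s2\sin2t .$$
Then
$$\partial_t\Phi=(\sin t-s)(1+2s\sin t).\tag{1}$$
The second factor is at least $1$ on the curve $s=\sin t$, so this curve is isolated from all other critical points. Along it, $s$ oscillates and $t$ rotates forever. We let each revolution perform one step of the computation. The potential returns to its initial value after a revolution, so no exponentially small differences of potential are needed.

### B. Proof of Theorem 1

*Step 1: One computation step as a sequence of moves.* Add a second register and one work bit per gate (of fan-in two), all initially zero. The standard procedure of computing and uncomputing [11] changes $a^k$ into $a^{k+1}$:

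- Evaluate $S$, copy its output to the second register, and erase its gates in reverse order.
- Evaluate $S'$ on the second register, erase the first register (which equals the output of $S'$), and erase the gates in reverse order.
- Copy the second register to the first, and erase the second.

This is a list of $J$ moves that does not depend on $k$. Move $j$ changes one bit $i_j$ from $\mathrm{old}_j$ to $\mathrm{new}_j$. One of these two values is zero, and the other is a Boolean function of at most two *other* bits. We extend these functions multilinearly.

Divide $[\pi/2,3\pi/2]$ into $2J+1$ equal intervals, and let $I_j$ be the $2j$-th. Let $\chi_j$ be a smooth step from $0$ to $1$ across $I_j$. Let $\pi_j$ be a smooth bump equal to $1$ on $I_j$, whose support extends at most one third of an interval beyond $I_j$. All steps and bumps below are built by rescaling one fixed smooth monotone step.

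Define a curve $\Gamma(t)$, for $-\pi/2\le t\le2\pi T+\pi/2$, as follows. It equals $a^k$, padded with zeros, when $|t-2\pi k|\le\pi/2$. On $2\pi k+I_j$ it performs move $j$, interpolating by $\chi_j$. Elsewhere it is locally constant. Thus $\|\Gamma'\|=O(J)$ and $\Gamma_{j^-}\equiv0$, and $\Gamma_{j^+}(t)=0$ for $t\le2\pi(T-1)$.

Let $\lfloor\cdot\rceil$ be a smooth rounding function, equal to $0$ below $1/4$ and to $1$ above $3/4$. For a real vector $a$ and an angle $t$ modulo $2\pi$, put
$$V_i(a,t):=\lfloor a_i\rceil+\sum_{j:\,i_j=i}\pi_j(t)\Big\{(1-\chi_j(t))\,\mathrm{old}_j(\lfloor a\rceil)+\chi_j(t)\,\mathrm{new}_j(\lfloor a\rceil)-\lfloor a_i\rceil\Big\}.$$
On the support of $\pi_j$, every bit of $\Gamma$ other than $i_j$ is Boolean. Bit $i_j$ is also Boolean wherever $\pi_j<1$ on that support. Hence
$$V(a,t)=\Gamma(t)\quad\text{whenever }\|a-\Gamma(t)\|_\infty<1/4.\tag{2}$$

*Step 2: The potential.* Write $x=(a,\ \rho\cos t-1,\ \rho\sin t)$. Choose smooth functions as follows:

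- $\sigma(s)$ is nondecreasing, equals $0$ for $s\le0$, and equals $s$ for $s\ge1/2$.
- $\chi(t)\in[0,1]$ is $2\pi$-periodic, equals $1$ on $[-\pi/4,\pi/4]$, and vanishes on $[\pi/3,5\pi/3]$.
- $\zeta(s,\rho)=\zeta_1(s)\zeta_2(\rho)$, where $\zeta_1$ steps from $0$ to $1$ across $[-2,-3/2]$ and $\zeta_2$ does so across $[1/4,1/2]$.

Define
$$\tilde s:=s+\chi(t)\Big\{(1-\lfloor a_3\rceil)(\sigma(s)-s)+(\lfloor a_1\rceil+\lfloor a_2\rceil)(-\sigma(-s)-s)\Big\},$$
$$W:=\frac{1-\zeta}2\|x\|^2+\zeta\Big\{\frac12\|a-V(a,t)\|^2+\frac12(\rho-1)^2+\Phi(t,\tilde s)\Big\}.$$
The use of $\tilde s$ disengages the crank at the first and last configurations. Property 2 is clear. Property 1 follows by expanding the squares, since each term involves at most four bits, the last two coordinates of $x$, and $s$.

*Step 3: A tube that cannot be left.* Regard $t$ as a real number, and consider the tube
$$-\tfrac\pi4\le t\le2\pi T+\tfrac\pi4,\qquad\Delta:=\max\{\|a-\Gamma(t)\|,\ |\rho-1|,\ |\tilde s-\sin t|\}\le\tfrac1{10}.$$
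Near each point of the tube, $\tilde s$ is a function of $s$ alone:
$$\tilde s=\begin{cases}\sigma(s),&|t|\le\pi/4,\\-\sigma(-s),&|t-2\pi T|\le\pi/4,\\ s,&\text{otherwise.}\end{cases}\tag{3}$$
Only the ranges $\pi/4\le t\le\pi/2$ and $\pi/4\le 2\pi T-t\le\pi/2$ need checking. In the first, $\tilde s\ge\sin t-1/10>1/2$. Since $\tilde s$ lies between $s$ and $\sigma(s)$, this forces $s>1/2$, so $\sigma(s)=s$. The second range is symmetric.

By (3), the tube contains no point with $t=-\pi/4$ or $t=2\pi T+\pi/4$. Since $|\tilde s|\le1.1$ in the tube, (3) also gives
$$s\le-\tfrac32\ \Rightarrow\ |t|\le\tfrac\pi4,\ \tilde s=0;\qquad\qquad s\ge\tfrac32\ \Rightarrow\ |t-2\pi T|\le\tfrac\pi4.\tag{4}$$

We claim that $\Delta\le O(J)\|\nabla_xW\|$ in the tube. For $s\ge-3/2$, equations (1)–(3) give
$$\nabla_aW=a-\Gamma,\qquad\partial_\rho W=\rho-1,\qquad\partial_tW=-(a-\Gamma)^{\mathsf T}\Gamma'+(\sin t-\tilde s)(1+2\tilde s\sin t),$$
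and the last factor is at least $0.99$. For $s\le-3/2$, (4) gives $\Gamma=0$, $\tilde s=0$, and
$$\nabla_aW=a,\qquad\partial_tW=(\zeta+(1-\zeta)\rho)\sin t,\qquad\partial_\rho W=\rho-1+(1-\zeta)(1-\cos t).$$
The claim follows in both cases.

Take $\delta$ to be a small constant multiple of $1/J$. A curve as in property 3 starts with $\|x\|\le\delta$, hence inside the tube with $t$ near $0$. While it is in the tube, it satisfies $\Delta\le1/20$. It therefore never leaves.

This proves (a), and (b) follows from (4). If $x_{j^+}>1/5$, then $t>2\pi(T-1)$. The curve has then visited $t=\pi/2+k\pi$ for $k=0,\dots,2T-3$ in order. At these points $|s-(-1)^k|\le1/10$, which proves (c). ∎

### C. Reduction to a Quadratic Function

We next replace $W$ by a quadratic function with auxiliary variables. The idea of representing a positive part by a constrained quadratic minimization also appears in [10].

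**Lemma 1 (Quadratic representation).** *One can construct in polynomial time a quadratic $Q(x,s)$, affine functions $\ell_k(x,s)$, and an inverse-polynomial $\eta\in(0,1)$, with all coefficients polynomial, such that*
$$E(x,s,h):=Q(x,s)+\sum_k\big(\tfrac12h_k^2-h_k\ell_k(x,s)\big)$$
*satisfies $\|\nabla_xE-\nabla_xW\|\le\delta/4$ whenever $(x,s)\in[-3,3]^{m+1}$ and $|h_k-(\ell_k)_+|\le2\eta$ for all $k$.*

*Proof:* Multiply each term of $W$ by a cutoff in its own variables, equal to $1$ on $[-3,3]^7$ and supported in $(-4,4)^7$. Its Fourier coefficient at frequency $k\in\mathbb Z^7$ is at most a polynomial times $\|k\|^{-9}$. A polynomial truncation of the series therefore achieves any inverse-polynomial $C^1$ accuracy, and Riemann sums approximate the coefficients.

Each Fourier mode is a sinusoid of a linear form. Interpolate the derivative of the sinusoid piecewise linearly on a polynomial grid, and integrate. The result is a quadratic plus a linear combination of functions $(\ell)_+^2$ with $\ell$ affine. The identity $(\ell)_+^2=\ell^2-(-\ell)_+^2$ makes all coefficients of this combination negative.

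After rescaling the $\ell$'s, we obtain a function $Q-\frac12\sum_k(\ell_k)_+^2$ whose gradient is within $\delta/8$ of $\nabla W$. Its $x$-gradient equals $\nabla_xE$ at $h_k=(\ell_k)_+$. It remains to take $\eta$ small. ∎

Fix a polynomial $Y$ such that $|\ell_k|\le Y-1$ on $[-3,3]^{m+1}$. Let $\mathcal B$ be the box given by $(x,s)\in[-3,3]^{m+1}$ and $0\le h_k\le Y$. Let $C_0\ge1$ be a polynomial bound for $\|\nabla E\|$ on $\mathcal B$.

## III. Main Path of ℓp-Regularized Least Squares

### A. The First Breakpoint

As in [1], $\beta$ is a *critical point* with multiplier $\lambda\ge0$ if
$$\partial_i\varphi(\beta)+\lambda\,\mathrm{sgn}(\beta_i)|\beta_i|^{p-1}=0\qquad\text{for all }i\in\mathrm{supp}(\beta).\tag{5}$$
It is then critical for $(\mathcal L^p_\lambda)$, and also for $(\mathcal P^p_c)$ with $c=F_p(\beta)$.

**Definition 1 (First arc).** Suppose that $\beta^*$ has full support. A *first arc* is a continuous curve $\beta(\tau)$, $0\le\tau\le1$, of critical points that starts at $\beta^*$ and has full support exactly for $\tau<1$. It *drops* the indices $i$ with $\beta_i(1)=0$.

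For rational $p$, a first arc always exists (see the appendix). Every continuous path of critical points from $\beta^*$ to the origin begins with one.

We say that a quantity *oscillates $H$ times* along a curve if, at $2H$ successive times, it lies alternately on the two sides of some fixed level.

**Theorem 2 (Complexity of the main path).** *Fix a rational $p\in(0,1)$. Given rational $(X,y)$, it is PSPACE-complete to decide whether a first arc drops index $1$.*

*More precisely, there are a constant $C$ and a polynomial-time map $\omega\mapsto(G^\circ,b^\circ)$ with*
$$|\omega|\le n\le|\omega|^C,\qquad\|G^\circ-I\|\le n^{-1/C},\qquad\|b^\circ\|_\infty\le C,$$
*such that the following hold for all data with $\|G-G^\circ\|+\|b-b^\circ\|\le n^{-C}$.*

1. *$\beta^*$ has full support, and every first arc drops the index $j^+$ and no other.*
2. *Along every first arc, both $\lambda$ and $c$ oscillate $H\ge2^{n^{1/C}}$ times.*

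**Remark 1 (Consequences for the greedy path).** The critical paths of [1] are curves on which $c$, or $\lambda$, is monotone. By item 2, cutting a single arc into such curves can require $2^{n^{\Omega(1)}}$ pieces. By item 1, the last variable to enter any path of critical points from the origin to $\beta^*$ decides whether $\omega\in\mathcal A$. Hence, unless $\mathrm P=\mathrm{PSPACE}$, no polynomial-time rule lists the breakpoints of such a path on all inputs. This includes the modified orthogonal matching pursuit of [1].

### B. Ridge Path of a Cubic Polynomial

We first pass to an equation of the form $\nabla P(w)+uw=0$, where $P$ is cubic. The variables are $w=(z,q)\in\mathbb R^D$, with $z=(x,z_0,v)$ and $q=(q_{ij})$. There is one $v_k$ for each $h_k$, and one $q_{ij}$ for each ordered pair of coordinates of $z$. In particular, $w_1=x_1$ and $w_2=x_2$.

For large polynomials $R$ and $B$, put $s:=z_0/R-3$ and $h_k:=(Bv_k)^2$. Let
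$$\mathcal R:=\{w:\ \|x\|_\infty\le3,\ \ 0\le z_0\le6R,\ \ 0\le Bv_k\le\sqrt Y,\ \ \|q\|\le1\}.$$
On $\mathcal R$ we have $(x,s,h)\in\mathcal B$.

**Lemma 2 (Cubic representation).** *One can construct in polynomial time $R$, $B$, a cubic $P$ with polynomial coefficients, and an inverse-polynomial $\delta_1>0$ such that the following hold.*

1. *At $w=0$, the derivatives of $P$ in $z_0$ and in each $v_k$ are at most $-\delta_1$.*
2. *Let $w\in\mathcal R$, $u\ge0$, and $\|\nabla P(w)+uw\|\le\delta_1$. Then $\|\nabla_xW(x,s)\|\le\delta$. Moreover, $u>0$, $z_0>0$, $0<Bv_k<\sqrt Y$, and $\|q\|<1$.*
3. *If $(w,u)$ and $(w',u')$ are as in item 2, with $s=1/2$ and $s'=-1/2$, then $u\ge u'+1$ and $\|w\|^2\ge\|w'\|^2+1$.*

*Proof:* Let $\delta_1:=\min(\delta,\eta^{3/2})/8$ and
$$U(z):=E(x,s,h)-z_0-\eta^{3/2}B\sum_kv_k .$$
The quartic part of $U$ is $\frac12B^4\sum_kv_k^4$. Put $c_{ij}:=2B^4$ if $i=j$ indexes some $v_k$, and $c_{ij}:=4B^4$ otherwise. With a polynomial $K$ chosen after $R$ and $B$, define
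$$P(z,q):=U(z)-B^4\|z\|^4+\frac14\sum_{i,j}c_{ij}d_{ij}^2,\qquad d_{ij}:=Kq_{ij}-z_iz_j .$$
The quartic terms cancel, so $P$ is cubic. Item 1 holds when $R\ge4C_0$.

Now let $(w,u)$ be as in item 2. Multiplying its $q_{ij}$-equation by $K$ gives
$$\big|(\tfrac12c_{ij}K^2+u)d_{ij}+uz_iz_j\big|\le K,\qquad\text{so}\qquad|d_{ij}|\le\frac{K+u\|z\|^2}{K^2+u}.\tag{6}$$
In particular, $|d_{ij}|\le1+\|z\|^2$. The $z$-equation then bounds $u\|z\|$ by a polynomial independent of $K$. Returning to (6), we see that $K|d_{ij}|$ has such a bound too. For large $K$ we conclude that $\|q\|<1$ and
$$\|\nabla U(z)+\mu z\|\le2\delta_1,\qquad\mu:=u-4B^4\|z\|^2.\tag{7}$$

The $z_0$-component of (7) gives $1/2\le\mu z_0\le3/2$. Hence $z_0$, $\mu$, and $u$ are positive.

Put $\ell_k':=\ell_k-\mu/(2B^2)$. The $v_k$-component gives $|2\sqrt{h_k}\,(h_k-\ell_k')-\eta^{3/2}|\le\eta^{3/2}/4$. Thus $h_k>0$ and $h_k>\ell'_k$. Since $h_k-(\ell_k')_+$ is at most both $h_k$ and $h_k-\ell_k'$, it follows that
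$$0<h_k-(\ell'_k)_+\le\eta .$$
In particular, $0<h_k<Y$.

Take $B\ge1/\eta$. If $\mu\le B$, then Lemma 1 applies, and the $x$-component of (7) gives $\|\nabla_xW+\mu x\|\le\delta/2$. There are three cases.

- If $s\ge-2$, then $\mu\le3/(2R)$, and $\|\mu x\|\le\delta/2$ for large $R$.
- If $s<-2$ and $\mu\le B$, then $\nabla_xW=x$ and $(1+\mu)\|x\|\le\delta/2$.
- If $s<-2$ and $\mu>B$, then $\nabla_xW=x$, and (7) gives $\|x\|\le(C_0+1)/B\le\delta$ for large $B$.

In each case $\|\nabla_xW\|\le\delta$, which proves item 2.

In item 3, we have $z_0^2-z_0'^2=6R^2$. For large $R$, the other coordinates contribute at most $R$ to either squared norm, and $0<\mu,\mu'\le1$. Both inequalities follow. ∎

### C. Proof of Theorem 2

*Step 1: The fold.* Put $f(t):=t^{p-1}/(1-p)$, $\nu:=(1-p)\lambda$, and $b_0:=1+f(1)$. In the positive orthant, (5) reads
$$\nabla\varphi(\beta)+\nu f(\beta)=0,$$
where functions act on vectors coordinatewise. Since $f$ is convex and $f'(1)=-1$, we have $f(r)\ge b_0-r$. The function $\Lambda(r):=(b_0-r)/f(r)$ satisfies
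$$\Lambda(r)\le1,\qquad\Lambda(r)=1-c_2(r-1)^2+O(|r-1|^3),\qquad1+\Lambda(r)f'(r)=(2-p)\Big(1-\frac1r\Big),\tag{8}$$
where $c_2:=f''(1)/(2f(1))>0$.

*Step 2: The cubic as a sum of cubes.* Let $P_3$ be the homogeneous cubic part of $P$. The identity
$$24\,t_1t_2t_3=\sum_{e,e'=\pm1}ee'(t_1+et_2+e't_3)^3$$
expresses $P_3$ as a sum of polynomially many cubes $l(w)^3$ of linear forms. For each $l$, list the forms $2l,-l,-l$. Write the sum of the squares of the listed forms as $w^{\mathsf T}\Sigma w$. Append the rows of $(((1+\operatorname{tr}\Sigma)I-\Sigma)/2)^{1/2}$ and their negatives.

The resulting forms sum to zero, their squares sum to a multiple of $\|w\|^2$, and their cubes sum to $6P_3$. Scale them by a common factor, and repeat the list any number of times. We obtain the rows of an $N\times D$ matrix $L$ such that, with $L^\dagger:=L^{\mathsf T}/N$,
$$L^\dagger\mathbf 1=0,\qquad L^\dagger L=I,\qquad\tfrac12f''(1)\,L^\dagger(Lw)^2=\alpha\nabla P_3(w)\tag{9}$$
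for some $\alpha>0$. Let $\Pi:=I-\mathbf 1\mathbf 1^{\mathsf T}/N-LL^\dagger$. The numbers $\alpha$ and $1/\alpha$, and the $\ell_\infty$ operator norms of $L$, $L^\dagger$, and $\Pi$, have polynomial bounds independent of the number of repetitions.

*Step 3: The instance.* We choose polynomials $g$, $M$, $1/\varepsilon$, $N$, and the reciprocal of the perturbation radius, in this order, each large in terms of the preceding ones. In the rest of the proof, $O(1)$ denotes a polynomial bound independent of these five parameters. The symbol $o(1)$ denotes a quantity that this choice makes smaller than any prescribed inverse polynomial. Vector errors are measured in $\ell_\infty$.

Let $\beta=(\beta_1,\beta_2,\beta')$, with $\beta'\in\mathbb R^N$. Define
$$A:=\alpha L\,\nabla^2P(0)\,L^\dagger+M\Pi,$$
$$\varphi^\circ(\beta):=\frac12\|\beta-b_0\mathbf 1\|^2+\frac\varepsilon2\beta'^{\mathsf T}A\beta'+\varepsilon^2\alpha\,\beta'^{\mathsf T}L\nabla P(0)+\varepsilon g\sum_{j=1}^2\beta_j\Big((L^\dagger\beta')_j-\frac\varepsilon2\Big).$$
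The quadratic $\varphi^\circ$ defines $(G^\circ,b^\circ)$. We have $\|G^\circ-I\|=o(1)$, $b^\circ=b_0\mathbf 1+o(1)$, and $A\mathbf 1=0$. The block $\beta'$ will carry out the computation, and $\beta_1,\beta_2$ will detect its outcome.

Let $r$ be the mean of the entries of $\beta'$. Introduce $\xi$, $w$, $\xi^\perp$, and $u$ by
$$\beta'=r\mathbf 1+\varepsilon\xi,\qquad w:=L^\dagger\xi,\qquad\xi^\perp:=\Pi\xi,\qquad\alpha\varepsilon u:=1+\nu f'(r).$$
Thus $\xi=Lw+\xi^\perp$. We will show that a first arc, for $\tau<1$, stays in the region
$$w\in\mathcal R,\quad u\ge0,\quad\|\xi^\perp\|_\infty\le1,\quad\tfrac12\le r\le b_0+1,\quad\nu\le2,\quad\beta_1,\beta_2\le b_0+1.\tag{10}$$

*Step 4: Critical points in the region.* Consider a positive critical point of the perturbed problem that satisfies (10). Then $\xi=O(1)$, and the entries of $\beta'$ exceed $1/4$. The perturbation changes the equations by $\varepsilon^2o(1)$. The effect of $\beta_1,\beta_2$ on the $\beta'$-equations is $O(\varepsilon g/N)=\varepsilon^2o(1)$. Expanding $f$ about $r$ therefore gives
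$$\frac{r-b_0+\nu f(r)}{\varepsilon^2}\mathbf 1+\alpha u\xi+\tfrac12\nu f''(r)\xi^2+A\xi+\alpha L\nabla P(0)=o(1).$$
Applying $\Pi$, applying $L^\dagger$, and taking the mean yield, respectively,
$$(\alpha u+M)\xi^\perp=O(1),\tag{11}$$
$$\alpha uw+\tfrac12\nu f''(r)L^\dagger\xi^2+\alpha\nabla^2P(0)w+\alpha\nabla P(0)=o(1),\tag{12}$$
$$\nu=\Lambda(r)-\varepsilon^2\Big(\frac{\nu f''(r)}{2f(r)}\cdot\frac{\|\xi\|^2}N+o(1)\Big).\tag{13}$$

By (11) and (12), we have $\xi^\perp=o(1)$, $uw=O(1)$, and $u\xi=O(1)$. By (8) and (13),
$$\nu\le1+\varepsilon^2o(1),\qquad\alpha\varepsilon u=(2-p)(1-1/r)+O(\varepsilon^2).\tag{14}$$
Since $u\ge0$ and $\nu\ge0$, equations (13) and (14) give $1-o(1)\le r\le b_0+o(1)$. They also give
$$|r-1|=O(\varepsilon u+\varepsilon^2),\qquad|\nu-1|=O\big((r-1)^2+\varepsilon^2\big).\tag{15}$$
Together with $u\xi=O(1)$, this shows that $(\nu f''(r)-f''(1))\xi^2=O(\varepsilon)$, however large $u$ is. By (9), equation (12) becomes
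$$\nabla P(w)+uw=o(1).$$
Hence Lemma 2 applies to $(w,u)$.

The two remaining equations are
$$\beta_j-b_0+\nu f(\beta_j)+\varepsilon^2g\big(w_j-\tfrac12\big)=\varepsilon^2o(1),\qquad j=1,2.\tag{16}$$
They imply $\beta_j\le b_0+o(1)$. We claim that they also imply
$$w_j<\tfrac34,\qquad\text{and}\qquad\beta_j=1\ \Rightarrow\ w_j>\tfrac14.\tag{17}$$

Suppose that $w_j\ge3/4$. Then $u=O(1)$, so $|\nu-1|=O(\varepsilon^2)$ by (15). Since $f(\beta_j)\ge(b_0-\beta_j)_+$, the left side of (16) is at least $\varepsilon^2(g/4-O(1))$. This is impossible for large $g$.

Suppose next that $\beta_j=1$ and $w_j\le1/4$. The left side of (16) is then at most $(\nu-1)f(1)-\varepsilon^2g/4$. This is impossible by (14), and (17) is proved.

*Step 5: The arc stays in the region.* At $\beta^*$ we have $\nu=0$ and $u=1/(\alpha\varepsilon)$. Since $\|\beta^*\|=O(\sqrt N)$, we have $L^\dagger\beta'=O(1)$. The normal equations then give $\beta_j=b_0+o(1)>1$ for $j=1,2$, and
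$$(I+\varepsilon A)(\beta'-b_0\mathbf 1)=-\varepsilon^2\big(\alpha L\nabla P(0)+o(1)\big).$$
Thus $r=b_0+o(1)$, $\xi=o(1)$, and $w=-\varepsilon\alpha(\nabla P(0)+o(1))$. So $\beta^*$ is positive and has $s<-2$. By Lemma 2.1, it satisfies strictly every inequality in (10), including those defining $\mathcal R$.

Along a first arc, the multiplier is continuous for $\tau<1$, by (5). Suppose that (10) holds on $[0,\tau]$, where $\tau<1$. By Step 4 and Lemma 2.2, Theorem 1.3 applies to $(x,s)$ on this interval. Part (a) gives $\|x\|_\infty<3$. Part (b) and (17) give $s<3/2$, so $z_0<6R$. All other inequalities in (10) are strict by Step 4 and Lemma 2.2. Hence (10) holds beyond $\tau$, and so on all of $[0,1)$.

The entries of $\beta'$ therefore stay above $1/4$. Since $|w_{j^-}|\le1/10$, (17) prevents $\beta_{j^-}$ from reaching $1$. Only $\beta_{j^+}$ can vanish, which proves item 1.

*Step 6: Oscillation.* Before $\beta_{j^+}$ vanishes it equals $1$, and at that time $x_{j^+}>1/4$. By Theorem 1.3(c), $s$ has taken the values $\pm1/2$ alternately, $H$ times each. At these times $\|w\|\ge1$, so $u=O(1)$. Put $\bar u:=\alpha u/(2-p)$. Equation (14) gives $r=1+\varepsilon\bar u+O(\varepsilon^2)$. Using (8), (13), and $\mathbf 1^{\mathsf T}\xi=0$, we obtain
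$$\nu=1-c_2\varepsilon^2\big(\bar u^2+\|w\|^2+o(1)\big),\qquad F_p(\beta)=N\Big(\frac1p+\varepsilon\big(\bar u+o(1)\big)\Big).$$
By Lemma 2.3, every such time with $s=1/2$ has a smaller $\lambda$ and a larger $c$ than every such time with $s=-1/2$. This proves item 2.

Finally, round $X=(G^\circ)^{1/2}$ and $y=(G^\circ)^{-1/2}b^\circ$ to $O(\log n)$ bits per entry, staying within the perturbation radius. This gives the reduction. Existence of a first arc and membership in PSPACE are proved in the appendix. ∎

## IV. MC+ and SCAD Paths

### A. The Convexity Threshold

Let $\psi_\lambda$ be the even penalty with $\psi_\lambda(0)=0$ and
$$\psi_\lambda'(t)=\min\{\lambda,\ \kappa(\gamma\lambda-t)_+\}\quad(t>0),\qquad\partial\psi_\lambda(0)=[-\lambda,\lambda].$$
For MCP, $\gamma>1$ and $\kappa=1/\gamma$, and we put $a:=0$. For SCAD, $\gamma>2$ and $\kappa=1/(\gamma-1)$, and we put $a:=1$. In both cases $\kappa<1$, and $\psi_\lambda''=-\kappa$ on $(a\lambda,\gamma\lambda)$. A pair $(\beta,\lambda)$ is *critical* if $-\partial_i\varphi(\beta)\in\partial\psi_\lambda(\beta_i)$ for all $i$.

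**Definition 2 (Main branch).** A *main branch to $\lambda_0>0$* is a continuous curve of critical pairs that comes from $\lambda=\infty$ along $\beta=0$ and stops when $\lambda$ first equals $\lambda_0$.

For MCP, Zhang [4] shows that the branch is unique for almost all data. Its endpoint is the MC+ estimator, and each of its linear segments is one step of PLUS. If $G\succ\kappa I$, the objective is strictly convex, and the endpoint can be found in polynomial time by convex quadratic programming [14].

**Theorem 3 (Complexity of MC+ and SCAD paths).** *Fix either penalty and a rational $\gamma$. Given rational $(X,y,\lambda_0)$, it is PSPACE-complete to decide whether a main branch to $\lambda_0$ ends with $\beta_1\ne0$.*

*More precisely, there are a constant $C$ and a polynomial-time map $\omega\mapsto(G^\circ,b^\circ,\lambda_0)$, where $G^\circ$ has unit diagonal and*
$$|\omega|\le n\le|\omega|^C,\qquad(\kappa-1/n)I\preceq G^\circ\preceq2I,\qquad\|b^\circ\|_\infty\le C,$$
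*such that the following hold for all data with $\|G-G^\circ\|+\|b-b^\circ\|\le n^{-C}$.*

1. *Every main branch to $\lambda_0$ ends with $\beta_1\ne0$ if $\omega\in\mathcal A$, and with $\beta_1=0$ otherwise.*
2. *Along every such branch, $\lambda$ oscillates $H$ times. In particular, PLUS needs at least $2^{n^{1/C}}$ steps.*

**Remark 2 (Comparison with global minimization).** For these penalties, deciding whether the global minimum is at most a given value is in NP. One guesses the quadratic piece of each coordinate and applies [15]. Unless $\mathrm{NP}=\mathrm{PSPACE}$, the path estimator is therefore strictly harder than the problem it was designed to avoid.

### B. Proof of Theorem 3

*Step 1: The instance.* Parametrize the box $\mathcal B$ by a vector $z$ in a unit cube. Each $x_i$ is $6z_i-3$, and each $h_k$ is $Y$ times a coordinate of $z$. The variable $s$ is the mean of $6z_i-3$ over $N$ further coordinates. Choose a polynomial $N\ge|\omega|$ such that
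$$120C_0/N\le\tfrac14\min(\eta,\delta/\sqrt m).\tag{18}$$
Put $\tilde E(z):=E(x,s,h)+4C_0s^2$. We next choose $\varepsilon$, and then the perturbation radius, inverse-polynomially small. In this proof, $o(1)$ refers to these two choices, with $N$ already fixed.

The regression variables are $\beta_1$ and one pair $\beta_i^\pm$ for each coordinate of $z$. Set
$$z_i:=\frac{(\beta_i^++\beta_i^-)/2-a}{\gamma-a},$$
and reparametrize $\lambda$ by $\bar s$, where $\kappa\gamma(1-\lambda)=48C_0\varepsilon\bar s/N$. Let $\lambda_0<1<\lambda_1$ correspond to $\bar s=2$ and $\bar s=-5/2$. Define
$$\begin{aligned}\varphi^\circ:={}&\sum_i\Big\{\frac{d_i}2(\beta_i^+-\beta_i^-)^2+\sum_\pm\Big(\frac\kappa2(\beta_i^\pm)^2-\kappa\gamma\beta_i^\pm\Big)\Big\}+2(\gamma-a)\varepsilon\tilde E(z)\\&+\frac12\beta_1^2-\lambda_0\beta_1-\varepsilon^2\beta_1\Big(x_1-\frac12\Big).\end{aligned}$$
Here $d_i=1-\kappa+o(1)$ is chosen so that $G^\circ$ has unit diagonal. The eigenvalues of $G^\circ$ are within $o(1)$ of $\{\kappa,1,2-\kappa\}$.

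*Step 2: Reduction to the box.* Consider a critical pair with $\lambda_0\le\lambda\le\lambda_1$. Criticality gives $\beta^{\mathsf T}G\beta\le b^{\mathsf T}\beta$, so $\|\beta\|=O(\sqrt n)$.

The set-valued map $\mathcal N(t):=\kappa(t-\gamma\lambda)+\partial\psi_\lambda(t)$ is monotone. It equals $\kappa(t-\gamma\lambda)_+$ for $t>a\lambda$, and its values are at most $\kappa(t-a\lambda)$ for $t\le a\lambda$. For some $e_i^\pm\in\mathcal N(\beta_i^\pm)$, the equations of pair $i$ are
$$\pm d_i(\beta_i^+-\beta_i^-)+e_i^\pm=-\varepsilon(g_i+o(1)),\qquad g_i:=\partial_i\tilde E(z)-48C_0\bar s/N .$$
Subtract the two equations. By monotonicity, $(\beta_i^+-\beta_i^-)(e_i^+-e_i^-)\ge0$, so $\beta_i^+-\beta_i^-=\varepsilon\,o(1)$. Hence $e_i^\pm=-\varepsilon(g_i+o(1))=o(1)$.

The description of $\mathcal N$ now shows that $z$ lies within $o(1)$ of the unit cube. Replace $z$ by its projection onto the cube, which is continuous in $\beta$ and changes $g_i$ by $o(1)$. A negative value of $\mathcal N(t)$ requires $t\le a\lambda$, and a positive value requires $t>\gamma\lambda$. Thus there is an $\epsilon_1=o(1)$ such that
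$$g_i>\epsilon_1\ \Rightarrow\ z_i\le\epsilon_1,\qquad\qquad g_i<-\epsilon_1\ \Rightarrow\ z_i\ge1-\epsilon_1.\tag{19}$$

We apply (19) to the three groups of coordinates.

- For the coordinates of $s$, we have $g_i=\frac6N(\partial_sE+8C_0(s-\bar s))$. If $s>\bar s+1/4$, then (19) forces $s=-3+o(1)$, a contradiction. The case $s<\bar s-1/4$ is symmetric. Hence $|s-\bar s|\le1/4$.
- For the coordinate of $h_k$, (18) shows that $g_i$ is within $\eta/4$ of $Y(h_k-\ell_k)$. If $h_k>(\ell_k)_++2\eta$, then (19) forces $h_k=o(1)$. If $h_k<(\ell_k)_+-2\eta$, it forces $h_k=Y-o(1)$. Both are contradictions, so Lemma 1 applies.
- For the coordinate of $x_i$, $g_i$ is within $\delta/(4\sqrt m)$ of $6\partial_{x_i}E$. By (19) and Lemma 1, $\|x\|_\infty\le5/2$ implies $\|\nabla_xW\|\le\delta$.

At $\lambda=\lambda_1$ we have $s<-2$, so $\nabla_xW=x$. There, $x_i>1$ would give $g_i>1$ and hence $x_i=-3+o(1)$, a contradiction. The case $x_i<-1$ is symmetric. Thus $\|x\|_\infty\le1$ at $\lambda_1$.

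*Step 3: The outcome.* Take the part of a main branch after its last visit to $\lambda_1$. On it, $\lambda_0\le\lambda\le\lambda_1$. Theorem 1.3 applies as long as $\|x\|_\infty\le5/2$, and part (a) keeps this inequality strict. So the theorem applies up to the endpoint.

At the endpoint, $s\ge7/4$. Therefore $x_1\ge9/10$ if $\omega\in\mathcal A$, and $|x_1|\le1/10$ otherwise. The equation of $\beta_1$ is
$$\beta_1+\partial\psi_{\lambda_0}(\beta_1)\ni\lambda_0+\varepsilon^2\big(x_1-\tfrac12+o(1)\big).$$
Its left side is strictly increasing, because $\kappa<1$, and equals $[-\lambda_0,\lambda_0]$ at zero. This proves item 1.

Finally, $s=1/2$ implies $\lambda<1$, and $s=-1/2$ implies $\lambda>1$. Theorem 1.3(c) thus gives item 2. Rational data are obtained as in Theorem 2. Existence and membership in PSPACE are proved in the appendix. ∎

### C. Noisy Data

**Corollary 1 (Smoothed and Gaussian designs).** *Let $(G^\circ,b^\circ)$ be an instance of Theorem 2 or Theorem 3. For a sufficiently large constant $C'$, both conclusions of that theorem hold with probability at least $1-1/n$ in each of the following models.*

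1. *The design is $X=(G^\circ)^{1/2}+n^{-C'}Z$, where $Z$ has independent standard Gaussian entries, and $y=(G^\circ)^{-1/2}b^\circ$.*
2. *The design has $d\ge n^{C'}$ independent $N(0,G^\circ)$ columns, and $y=X^{\mathsf T}\beta_o+v$, with $\beta_o=(G^\circ)^{-1}b^\circ$ and independent noise $v\sim N(0,I)$. The loss is divided by $d$.*

*Proof:* In both models, every entry of $G-G^\circ$ and of $b-b^\circ$ has mean square at most $n^{O(1)-C'}$. Markov's inequality puts $(G,b)$ within the perturbation radius. ∎

In the first model, the Lasso path of the same data has polynomially many segments with high probability [7].

## V. Conclusion

This paper determined the complexity of path following for least squares with three standard nonconvex penalties. The findings are as follows.

1. For every rational $p\in(0,1)$, identifying the first variable dropped by the main path is PSPACE-complete, even for nearly orthogonal designs (Theorem 2.1).
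2. The parameters $c$ and $\lambda$ can both oscillate $2^{n^{\Omega(1)}}$ times with no change of support (Theorem 2.2).
3. The MC+ and SCAD path estimators are computable in polynomial time when $G\succ\kappa I$. Their selection problem is PSPACE-complete under the weaker condition $G\succeq(\kappa-1/n)I$ (Theorem 3).
4. The polynomial smoothed bound for the Lasso path fails for all three penalties (Corollary 1).

The hard instances have many coefficients of comparable size, so they do not conflict with guarantees under sparsity and signal-strength assumptions, such as those of [4]. We have not optimized the exponent $1/C$. It remains open whether $2^{\Omega(n)}$ oscillations can survive inverse-polynomial noise.

## Appendix: Existence of the Paths and Membership in PSPACE

**Fact 2 (Leray–Schauder continuation [16]).** *Let $O\subset\mathbb R^n$ be open, and let $F:O\times[0,\infty)\to\mathbb R^n$ be continuous. Suppose that $F(\cdot,0)$ has exactly one zero, and that its local degree is nonzero. Then the connected component of $\{F=0\}$ through this zero is not compact.*

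**Fact 3 (Semialgebraic connectivity [17], [18], [19]).** *The connected components of a semialgebraic set are semialgebraic and path connected. Given two rational points and a quantifier-free formula in rational polynomials of fixed degree, one can decide in PSPACE whether the points lie in the same component of the set it defines.*

*First arcs.* After changing signs, assume $\beta^*>0$. Apply Fact 2 to $\nabla\varphi+\lambda\nabla F_p$ on the positive orthant. Its zeros satisfy $\beta^{\mathsf T}G\beta\le b^{\mathsf T}\beta$ and $\lambda=-\beta_i^{1-p}\partial_i\varphi(\beta)$, so they form a bounded set. The component through $(\beta^*,0)$ therefore has a limit point on the boundary of the orthant.

At any such limit point, $\lambda=0$. Hence $\beta$ is the least squares solution $\beta^I$ on its own support $I$, and it is a critical point. Since $p$ is rational, the component together with this point is a connected semialgebraic set. Fact 3 yields a first arc.

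For membership, write $p=j/k$ and substitute $\beta_i=t_i^k$. The positive critical points form the set
$$\mathcal Z:=\{(t,\lambda):\ t>0,\ \lambda\ge0,\ t_i^{k-j}\partial_i\varphi(t^k)+\lambda=0\text{ for all }i\}.$$
Enumerate the sets $I\not\ni1$ with $\beta^I\ge0$. For each, add a coordinate $\theta$, equal to zero on $\mathcal Z$, and attach the curves
$$t^k=(1-\theta)\beta^*\quad(0\le\theta\le1),\qquad\qquad t^k=(1+\theta)\beta^I\quad(-1\le\theta\le0),$$
both with $t\ge0$ and $\lambda=0$. A first arc ends at $\beta^I$ exactly when the rational points $(0,0,\pm1)$ are connected in this union. Fact 3 decides this in polynomial space.

*Main branches.* The critical pairs are the zeros of
$$\beta-(I+\partial\psi_\lambda)^{-1}(\beta-\nabla\varphi(\beta)),$$
which is continuous because $\kappa<1$. They all satisfy $\beta^{\mathsf T}G\beta\le b^{\mathsf T}\beta$. For a sufficiently large value $\lambda=\bar\lambda$, the only zero is therefore $\beta=0$, and near it the map is the identity. Apply Fact 2 with $\lambda=\bar\lambda/(1+\theta)$, $\theta\ge0$. Since $\beta$ is bounded, the component reaches arbitrarily small $\lambda$. Fact 3 gives a main branch to every $\lambda_0>0$.

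For membership, form the union of three sets: the critical pairs with $\lambda>\lambda_0$, the critical pairs with $\lambda=\lambda_0$ and $\beta_1\ne0$, and the half-space $\lambda<\lambda_0$. A main branch ends with $\beta_1\ne0$ exactly when this union connects $(0,\lambda_0+\|b\|_\infty+1)$ to $(0,0)$. Fact 3 applies again. ∎
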